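# Shattered Rectangles Determine the Distribution-Free Risk of Learning Operators from Noisy Point Measurements, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Operator learning models are often trained on $N$ input functions with only $P$ point measurements of each output. We determine how accurately an arbitrary class of operators can be learned from such data. We assume that outputs are uniformly bounded, that measurements may carry bounded noise, and that inputs and query locations are drawn independently from arbitrary unknown distributions. Let $\Delta(n)$ be the size of the largest set of input–query pairs that the class shatters with some margin $\gamma$ inside a rectangle $A\times B$ of at most $\gamma^2n$ entries. Let $\Delta_{\rm in}(n)$ be the same quantity for rectangles with one column. We prove that the minimax mean squared error is
$$\frac{\Delta_{\rm in}(N)}{N}+\frac{\Delta(NP)}{NP},$$
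up to an additive $1/N$ and fixed powers of $\log(NP)$. The bounds hold for each class separately, with absolute constants, and need no linearity, convexity or smoothness. The main step is a covering theorem showing that metric entropy under product measures is governed by shattered subsets of rectangles. In this model, a class that is learnable from any finite number of measurements per output is learnable from one. Minimizing the usual training loss can nevertheless be inconsistent for every fixed $P$. Our learner avoids this failure by pairing every sampled input with every sampled query. It is not computationally efficient.

## 1 Introduction

Much of statistical learning theory rests on the fact that one combinatorial quantity measures the difficulty of a hypothesis class. For classification this is the VC dimension, and for regression with noise it is the fat-shattering dimension [1, 3]. These quantities apply to every class and give both upper and lower bounds.

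Operator learning seeks maps between spaces of functions, using architectures such as the DeepONet [19] and the Fourier Neural Operator [15]. Its statistical theory has mostly advanced one class at a time. Minimax bounds are known for Lipschitz, holomorphic and linear operators [4, 7, 12, 17]. Subedi and Tewari [24] ask for a complexity measure that characterizes the learnability of general operator classes and also determines their rates.

In practice an output function is seen only at finitely many locations. Kissas *et al.* [14] made this a central concern of their model LOCA. They trained it on a few percent of the grid values of each output, with locations varying between examples, and obtained accurate predictions at full resolution. Their experiments raise a question that does not depend on the architecture. For a given class of operators, how many examples are needed, how many measurements of each, and when can one be exchanged for the other?

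For the mean of a smooth random curve, where there is no input, Cai and Yuan [6] found a transition between sparse and dense sampling. For general classes, the closest results concern learning on product spaces [8, 9, 10, 13, 18]. They show, mainly for finite label sets, that learnability is decided by the *slices* of the class, obtained by fixing the input or the query. Slices cannot determine the rate. In Section 6.1 we give two classes of linear operators with identical slices whose risks at $P=1$ are $N^{-1/2}$ and $N^{-1/3}$, up to logarithms.

Our contributions are listed below. All of them concern uniformly bounded outputs, bounded noise, and queries that are independent of the inputs.

- **A New Dimension:** We introduce the *rectangle dimension*, which records how many input–query pairs can be shattered inside a rectangle of a given area.
- **Matching Bounds for Every Class:** This dimension determines the distribution-free minimax risk for every $P$ and every $N\ge16$, up to powers of $\log(NP)$ and an additive $1/N$.
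- **Covering under Product Measures:** The same dimension controls the worst-case metric entropy under product measures, up to logarithmic factors in size and scale.
- **Data Efficiency:** To the same precision, the risk is the sum of the risk from $N$ fully observed outputs and the risk from $NP$ outputs measured once each.
- **Failure of the Standard Loss:** There is a learnable class on which empirical risk minimization is inconsistent for every fixed $P$.

Section 2 formulates the problem, and Section 3 introduces the dimension and the learner. Section 4 states the guarantees and Section 5 relates them to earlier work. Section 6 works out examples, and Section 7 discusses limitations. The main proofs are in the appendices.

## 2 Problem Formulation

Let $\mathcal U$ be a measurable space of *input functions*, such as $C(\mathcal X,\mathbb R^{d_u})$, and let $\mathcal Y$ be a measurable space of *query locations*. We identify an operator with the function $f:\mathcal U\times\mathcal Y\to\mathbb R$, where $f(u,y)$ is the output for input $u$ at location $y$.

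Throughout, $\mathcal H$ is a nonempty class of measurable operators with values in $[-1,1]$. To avoid measurability issues, we assume that every member of $\mathcal H$ is the pointwise limit of a sequence from one fixed countable subclass. We make no other assumption on $\mathcal H$.

Let $\mu$ and $\nu$ be probability measures on $\mathcal U$ and $\mathcal Y$, and let $\mathcal G$ be a ground truth operator with values in $[-1,1]$. One training example is generated as follows.

1. Draw an input $u\sim\mu$ and a jointly measurable random output $s:\mathcal Y\to[-2,2]$, with $\mathbb E[s(y)\mid u]=\mathcal G(u,y)$ for $\nu$-almost every $y$.
2. Given $(u,s)$, draw $P$ independent pairs $(y_\ell,z_\ell)$, with $y_\ell\sim\nu$, $z_\ell\in[-2,2]$ and $\mathbb E[z_\ell\mid u,s,y_\ell]=s(y_\ell)$.

The first step allows noise that is correlated across the whole output. The second allows independent sensor noise. Exact data are a special case, and sampling with replacement from a fixed grid corresponds to a uniform $\nu$ on that grid.

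**Problem 1.** *Given $N$ independent examples $\big(u^i,(y^i_\ell,z^i_\ell)_{\ell\le P}\big)$, determine the minimax risk*
$$R(N,P)=\inf_{\hat f}\ \sup\ \mathbb E\,\|\hat f-\mathcal G\|^2_{\mu\otimes\nu}.$$
*The supremum is over $\mathcal G\in\mathcal H$, over $\mu$ and $\nu$, and over all noise laws as above. The learner $\hat f$ knows only $\mathcal H$ and the data.*

Here $\|\cdot\|_\pi$ is the norm of $L^2(\pi)$. We write $R(N,\infty)$ for the minimax risk when the learner sees the entire pairs $(u^i,s^i)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Proposed Dimension and Learner

### 3.1 The Rectangle Dimension

A finite set $S\subset\mathcal U\times\mathcal Y$ is *$\gamma$-shattered* if there are thresholds $t:S\to\mathbb R$ with the following property. For every $\sigma\in\{-1,1\}^S$, some $f\in\mathcal H$ satisfies $\sigma(x)(f(x)-t(x))\ge\gamma$ for all $x\in S$. We think of inputs as rows and of queries as columns.

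**Definition 3.1 (Rectangle Dimension).** *Let*
$$\Delta(n)=\max\big\{|S|:\ S\subset A\times B\text{ is }\gamma\text{-shattered and }|A||B|\le\gamma^2n\big\},$$
*where $\gamma\in(0,1]$ and the finite sets $A\subset\mathcal U$, $B\subset\mathcal Y$ are arbitrary. Let $\Delta_{\rm in}(n)$ be the same maximum restricted to $|B|=1$.*

The empty set is allowed, so $0\le\Delta_{\rm in}(n)\le\Delta(n)\le n$. The constraint has a statistical meaning. Resolving a margin $\gamma$ in noise takes about $\gamma^{-2}$ measurements, so $A\times B$ is a rectangle that $n$ evenly spread measurements can resolve.

We also use the two *slice dimensions*. Let $d_{\rm in}(\gamma)$ be the supremum of the sizes of $\gamma$-shattered sets inside a single column $\mathcal U\times\{y\}$. Let $d_{\rm out}(\gamma)$ be the same supremum for a single row $\{u\}\times\mathcal Y$.

### 3.2 Coupling Inputs with Queries

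The $NP$ labeled pairs form a very thin subset of $\mathcal U\times\mathcal Y$. Two operators can agree on all of them and still be far apart. However, comparing two candidates needs no labels, so we may evaluate them at the input of one example and the query of another. Our learner uses these crossed pairs to reduce $\mathcal H$ to a finite list. It then uses labels to choose from the list.

### 3.3 Learner Summary

**Algorithm 1.** The parameter is an accuracy $\varepsilon>0$. Split the data into two batches of $\lfloor N/2\rfloor$ examples.

1. Let $\hat\mu$ be the empirical measure of the inputs in the first batch. Let $\hat\nu$ be the empirical measure of all its queries, pooled across examples.
2. Choose a smallest $\varepsilon$-net $\mathcal N\subset\mathcal H$ for $\|\cdot\|_{\hat\mu\otimes\hat\nu}$.
3. For each $y$, choose a smallest $\varepsilon$-net $\mathcal C_y$ of $\{f(\cdot,y):f\in\mathcal H\}$ for $\|\cdot\|_{\hat\mu}$, with centers in that class. For $f\in\mathcal N$, let $\tilde f(\cdot,y)$ be the element of $\mathcal C_y$ nearest to $f(\cdot,y)$.
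4. Among the operators $\tilde f$ with $f\in\mathcal N$, return one with the least squared error on the second batch.

## 4 Theoretical Guarantees

The main result solves Problem 1 up to logarithmic factors and a parametric term. Set
$$\Psi(N,P)=\frac{\Delta_{\rm in}(N)+1}{N}+\frac{\Delta(NP)}{NP}.$$

**Theorem 4.1 (Rectangles Determine the Risk).** *Let $\mathcal H$ be any class as in Section 2. Let $N\ge16$, $P\ge1$ and $L=\log(NP)$. Then*
$$c\,L^{-3}\,\Psi(N,P)\ \le\ R(N,P)+\frac1N\ \le\ C\,L^{8}\,\Psi(N,P).$$
*For a suitable $\varepsilon$ depending only on $\mathcal H$, $N$ and $P$, Algorithm 1 satisfies*
$$\mathbb E\|\hat f-\mathcal G\|^2_{\mu\otimes\nu}\le C\inf_{f\in\mathcal H}\|f-\mathcal G\|_{\mu\otimes\nu}^2+CL^8\,\Psi(N,P),$$
*even when $\mathcal G\notin\mathcal H$. The two-sided bound also holds for $R(N,\infty)$, with $L=\log N$ and $\Psi=(\Delta_{\rm in}(N)+1)/N$.*

*Proof.* See Appendix C. ∎

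Apply the theorem to $(N,P)$, $(N,\infty)$ and $(NP,1)$, and use $\Delta_{\rm in}\le\Delta$. This gives a law for exchanging examples and measurements. For every class, up to powers of $L$,
$$R(N,P)+\frac1N\ \approx\ R(N,\infty)+R(NP,1)+\frac1N .$$

The difficult direction of Theorem 4.1 is the upper bound. A class may shatter arbitrarily large sets, including typical sets of labeled pairs, so its ordinary fat-shattering dimension can be infinite. The next result shows that under a product measure only shattering inside rectangles matters.

**Theorem 4.2 (Covering under Product Measures).** *Let $n\ge16$ and $L=\log n$. For every product probability measure $\mu\otimes\nu$, the class $\mathcal H$ has an $\varepsilon$-net $\mathcal N\subset\mathcal H$ for $\|\cdot\|_{\mu\otimes\nu}$ with*
$$\log|\mathcal N|\le CL^5(\Delta(n)+1),\qquad \varepsilon^2= CL^8\,\frac{\Delta(n)+1}{n}.$$
*Conversely, for some product measure, $\mathcal H$ contains at least $e^{\Delta(n)/8}$ operators at pairwise squared distance at least $\Delta(n)/n$.*

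*Proof.* See Appendix D. ∎

The proof describes an operator by the mistakes that an online predictor makes on logarithmically many random rectangles. These have equal area, and their shapes range from a single column to a single row. Two operators with the same description are close on the first column of a fresh row. Each further rectangle doubles the number of columns on which they are close, at a small cost in error.

The next statement turns covering bounds into risk bounds. An *$\varepsilon$-partition on a set $X$* is a partition of $\mathcal H$ in which any two members of a cell differ by at most $\varepsilon$ at every point of $X$.

**Proposition 4.1 (Risk of the Coupled Learner).** *Let $N\ge2$, $\varepsilon>0$ and $E_{\rm in},E\ge1$. Suppose that $\mathcal H$ has*

1. *an $\varepsilon$-partition with at most $e^{E_{\rm in}}$ cells on any set of at most $N$ points in one column;*
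2. *an $\varepsilon$-partition with at most $e^{E}$ cells on any set of at most $NP$ points in one row;*
3. *an $\varepsilon/2$-net with at most $e^E$ elements under every product measure.*

*Then Algorithm 1 satisfies*
$$\mathbb E\|\hat f-\mathcal G\|^2_{\mu\otimes\nu}\le C\Big(\inf_{f\in\mathcal H}\|f-\mathcal G\|^2_{\mu\otimes\nu}+\varepsilon^2+\frac{E_{\rm in}}N+\frac E{NP}\Big).$$
*Under the first assumption alone, $R(N,\infty)\le C(\varepsilon^2+E_{\rm in}/N)$.*

*Proof.* See Appendix E. ∎

Some operator classes have risks that decay only logarithmically, and for these the factors of $L$ in Theorem 4.1 hide the rate. The following bounds lose only a constant in accuracy, at the price of a polynomial loss in sample size.

**Proposition 4.2 (One Measurement Suffices).** *Let $\gamma\in(0,1]$, let $P$ be finite, and put $d=\max\{d_{\rm in}(\gamma),d_{\rm out}(\gamma)\}$.*

1. *If $d\ge33NP$, then $R(N,P)\ge\gamma^2/8$.*
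2. *If $N\ge C(d+1)^3\gamma^{-7}$, then $R(N,P)\le C\gamma^2$.*

*Hence the following are equivalent: $R(N,1)\to0$; the infimum of $R(N,P)$ over finite $N$ and $P$ is zero; both slice dimensions are finite at every margin.*

*Proof.* See Appendix F. ∎

## 5 Connections to Existing Learning Theory

### 5.1 Combinatorial Dimensions

Haussler [11], Alon *et al.* [1], and Mendelson and Vershynin [20] bound entropy under *all* measures by the size of shattered sets. Theorem 4.2 is a counterpart for *product* measures, and it applies to classes for which those bounds are infinite. Raman, Subedi and Tewari [22] reduce learnability with finitely many fully observed output coordinates to learnability of each coordinate. The statement about $R(N,\infty)$ in Theorem 4.1 follows the same principle.

### 5.2 Learning on Product Spaces

Slice dimensions appear in the work of Livni and Mansour [18] on graph-based discriminators. They are central to the high-arity PAC theory of Coregliano and Malliaris [9, 10], which includes a packing lemma for product measures. Chernikov and Towsner [8] study related higher-arity dimensions. Holzman, Moran and Shlimovich [13] characterize uniform estimation of events on product spaces by the VC dimension along axis-parallel lines. They also show that the empirical mean can fail there.

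For binary classes, the qualitative content of Proposition 4.2 and the use of crossed sample points should be credited to this line of work. Bounds expressed through slices cannot be sharp for every class, as Section 6.1 shows. To our knowledge, the rectangle dimension, Theorem 4.2, and the finite-$P$ bounds of Theorem 4.1 are new.

Several tools in our proofs are borrowed. These are the halving algorithm [16], the conditional resampling behind Haussler's packing bound [11], and the information-theoretic symmetrization of Steinke and Zakynthinou [23]. Selection from an empirical net follows [5, 21], and the passage from global to local packings follows [26].

### 5.3 Empirical Risk Minimization

The training rule of [14], like that of most operator learning methods, minimizes
$$\frac1{NP}\sum_{i,\ell}\big(f(u^i,y^i_\ell)-z^i_\ell\big)^2$$
over the model class. This rule cannot replace Algorithm 1 in Theorem 4.1.

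**Proposition 5.1 (The Standard Loss Can Fail).** *There are a class $\mathcal H$ of continuous operators with $R(N,1)\to0$, and a data distribution with $\mathcal G\in\mathcal H$, with the following property. For each fixed $P$, with probability tending to one as $N\to\infty$, every $f\in\mathcal H$ whose empirical loss is within $1/(32P^2)$ of the infimum satisfies $\|f-\mathcal G\|_{\mu\otimes\nu}\ge1/(192P^2)$.*

*Proof.* See Appendix G. ∎

## 6 Examples

A $\gamma$-shattered set $S\subset A\times B$ has at most $|A|\,d_{\rm out}(\gamma)$ points and at most $|B|\,d_{\rm in}(\gamma)$ points. Taking the geometric mean gives
$$\Delta(n)\le\sup_{0<\gamma\le1}\min\Big\{\gamma^2n,\ \gamma\sqrt{n\,d_{\rm in}(\gamma)\,d_{\rm out}(\gamma)}\Big\}.\tag{1}$$
In this section $N$ is large, and $\approx$ hides powers of $\log(NP)$.

### 6.1 Linear Operators

Let $\mathcal U$ and $\mathcal Y$ be the unit ball of $\ell^2$, and let $f_T(u,y)=\langle Tu,y\rangle$. A query is thus a bounded linear measurement, such as a point evaluation in a reproducing kernel Hilbert space. Consider
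$$\mathcal H_{\rm HS}=\{f_T:\|T\|_{\rm HS}\le1\},\qquad \mathcal H_{\rm op}=\{f_T:\|T\|_{\rm op}\le1\}.$$

The two classes have exactly the same slices, which are balls of linear functionals. If the unit ball of functionals $\gamma$-shatters vectors $x_1,\dots,x_D$ of norm at most one, then $\gamma D\le\mathbb E\|\sum_i\sigma_ix_i\|\le\sqrt D$. Orthonormal vectors attain this bound. Both slice dimensions therefore equal $\lfloor\gamma^{-2}\rfloor$, and $\Delta_{\rm in}(N)=\lfloor\sqrt N\rfloor$.

For $\mathcal H_{\rm HS}$, the same argument applied to the vectors $u\otimes y$ gives $|S|\le\min\{\gamma^2n,\gamma^{-2}\}\le\sqrt n$.

For $\mathcal H_{\rm op}$, inequality (1) gives $\Delta(n)\le n^{2/3}$. This is sharp. At least half of all $a\times a$ sign matrices have operator norm at most $C\sqrt a$ [25, Section 4.4]. By the Sauer–Shelah lemma they shatter at least $(a^2-1)/2$ entries. After rescaling, the margin is $\gamma=1/(C\sqrt a)$, and the constraint $a^2\le\gamma^2n$ allows $a\ge cn^{1/3}$.

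Theorem 4.1 now gives
$$R_{\rm HS}(N,P)\approx N^{-1/2},\qquad R_{\rm op}(N,P)\approx N^{-1/2}+(NP)^{-1/3},$$
for instance whenever $P$ is at most polynomial in $N$. One measurement per output attains the full-output rate in the first class, while the second needs about $\sqrt N$. The ordinary fat-shattering dimension of $\mathcal H_{\rm op}$ is infinite, since diagonal operators shatter any finite set of pairs $(e_i,e_i)$ with margin one.

### 6.2 Attention Models

Fix a number of features $k$, and consider the form used by LOCA,
$$f(u,y)=\sum_{j=1}^k\varphi_j(y)\,v_j(u).$$
Each $v_j$ ranges over a class $\mathcal V$ of functionals bounded by one, and $\varphi$ ranges over a class of maps into the probability simplex. Suppose that under every probability measure the $L^2$ entropy of $\mathcal V$ is $O(\varepsilon^{-p})$ and that of the weights is $O(\varepsilon^{-q})$, where $p,q>0$.

The entropy of $\mathcal H$ is then $O(\varepsilon^{-\max(p,q)})$, and on a single column it is $O(\varepsilon^{-p})$. Comparison with the packings in (T2) of Appendix B gives
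$$\Delta_{\rm in}(N)/N=O\big(N^{-2/(2+p)}\big),\qquad \Delta(n)/n=O\big(n^{-2/(2+\max(p,q))}\big).$$
Up to logarithms, the risk is therefore at most of order $N^{-2/(2+p)}+(NP)^{-2/(2+q)}$.

Suppose also that $\mathcal V$ $\gamma$-shatters on the order of $\gamma^{-p}$ inputs. Taking all $v_j$ equal shows that the first term is then necessary even with full outputs. So if $q\le p$, one measurement per output attains the full-output rate.

### 6.3 Binary Outputs

Let the operators take values in $\{-1,1\}$, as when predicting a region of $\mathcal Y$, and fix $P$. Exactly three behaviors occur, with constants depending on the class and on $P$.

- If the VC dimension on $\mathcal U\times\mathcal Y$ is finite, then $\Delta$ is bounded and $R+1/N\approx1/N$.
- If it is infinite but both slice dimensions are finite, then $R\approx N^{-1/2}$. Indeed, (1) gives $\Delta(n)=O(\sqrt n)$, and any shattered set of $\lfloor\sqrt n\rfloor$ points lies in a rectangle of area at most $n$.
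- If a slice dimension is infinite, then $R\ge1/8$ by Proposition 4.2.

## 7 Discussion

In the model of Section 2, two quantities describe what can be learned from sparsely measured outputs. The complexity of a single column must be paid for with examples. The complexity of rectangles must be paid for with measurements, and up to logarithms it does not matter how these are divided between $N$ and $P$. This answers the question of [24] for pointwise bounded outputs with an arbitrary query distribution. It does not settle that question for one fixed Hilbert norm on the outputs.

The results have several limitations. The lower bounds use noisy data and worst-case distributions, so exact data or a particular $\mu\otimes\nu$ can be easier. Algorithm 1 searches over nets that may be exponentially large. We have not optimized the powers of the logarithm.

Two directions seem natural. The first is to extend Theorem 4.2 to three or more factors, such as input, position and time, with boxes in place of rectangles. The second is to find an efficient training rule that exploits crossed pairs as Algorithm 1 does.

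## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $\mathcal H$, $\mathcal G$ | Operator class and ground truth |
| $\mu$, $\nu$ | Laws of inputs (rows) and queries (columns) |
| $N$, $P$ | Number of examples and of measurements per example |
| $R(N,P)$ | Minimax mean squared error |
| $\Delta$, $\Delta_{\rm in}$ | Rectangle dimension and its one-column version |
| $d_{\rm in}$, $d_{\rm out}$ | Slice dimensions |
| $\mathsf H$, $\mathsf I$ | Shannon entropy and mutual information, in nats |

## Appendix B. Standard Tools

**(T1) Uniform partitions.** Let $X$ have at most $m$ points, and suppose that no subset of more than $D$ points is $\gamma$-shattered, where $0<\gamma\le1$. Then $\mathcal H$ has an $8\gamma$-partition on $X$ with at most
$$\exp\big(C(D+1)\log^2(2m/\gamma)\big)$$
cells. This is the sup-norm covering bound of [1]; see also [2, Theorem 12.8].

**(T2) Packings from shattering.** If $S\subset A\times B$ is $\gamma$-shattered, then $\mathcal H$ contains at least $e^{|S|/8}$ operators whose pairwise squared distances, under the uniform measure on $A\times B$, are at least $\gamma^2|S|/(|A||B|)$.

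Indeed, Hoeffding's inequality and a greedy choice give $e^{|S|/8}$ sign patterns at Hamming distance at least $|S|/4$. Operators that realize opposite signs at a point differ there by at least $2\gamma$.

**(T3) Fano's inequality.** If $F$ is uniform on a finite set $\mathcal F$, any randomized guess of $F$ from data $Z$ is wrong with probability at least $1-(\mathsf I(F;Z)+\log2)/\log|\mathcal F|$.

In particular, suppose that the members of $\mathcal F\subset\mathcal H$ are at distance at least $\eta$ under a product measure. Suppose that their data laws have pairwise Kullback–Leibler divergence at most $\kappa$, with $\kappa+\log2\le\frac12\log|\mathcal F|$. Then the minimax risk is at least $\eta^2/8$.

**(T4) Exponential moments.** If $\mathbb Ee^{\xi_a}\le1$ for each $a$ in a finite set $\mathcal A$, then $\mathbb E\max_a\xi_a\le\log|\mathcal A|$.

If $X$ and $\sigma$ are finitely valued and $\mathbb E e^{\phi(x,\sigma)}\le1$ for each fixed $x$, then $\mathbb E\phi(X,\sigma)\le\mathsf I(X;\sigma)$. This second statement is the Donsker–Varadhan inequality.

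## Appendix C. Proof of Theorem 4.1

We use Theorem 4.2 and Proposition 4.1, which are proved independently below. Put $n=NP$.

### C.1 Upper Bound

Let $\gamma_1^2=(\Delta_{\rm in}(N)+1)/N$. If $\gamma_1\le1$, no set of $\Delta_{\rm in}(N)+1$ points in one column is $\gamma_1$-shattered. Such a set would itself be a one-column rectangle of area $\gamma_1^2N$, contradicting the definition of $\Delta_{\rm in}(N)$.

By (T1), on any $N$ points of a column there is an $8\gamma_1$-partition with at most $\exp(C(\Delta_{\rm in}(N)+1)\log^2N)$ cells. If $\gamma_1>1$, one cell suffices.

The same argument applies to any $n$ points of a row, with $\gamma_2^2=(\Delta(n)+1)/n$. Together with Theorem 4.2, this verifies the assumptions of Proposition 4.1 with
$$\varepsilon^2=CL^8\Psi(N,P),\qquad E_{\rm in}=CL^2(\Delta_{\rm in}(N)+1),\qquad E=CL^5(\Delta(n)+1).$$
The upper bounds for finite $P$ follow. For full outputs, take $\varepsilon=8\gamma_1$ and $L=\log N$ in the last assertion of Proposition 4.1.

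### C.2 Lower Bound

We use labels in $\{-2,2\}$. If two such labels have means $a,b\in[-1,1]$, their success probabilities lie in $[1/4,3/4]$, and their divergence is at most $(a-b)^2/3$. Consider two experiments.

- **Independent noise.** Take $s=\mathcal G(u,\cdot)$ and draw the labels independently. Set $k=NP$ and $D=\Delta(k)$.
- **Shared noise.** Take $\nu=\delta_y$, and draw one label with mean $\mathcal G(u,y)$ per example. Let $s$ be the constant function with this value, and let $z_\ell=s(y_\ell)$. Set $k=N$ and $D=\Delta_{\rm in}(k)$. This experiment is also available for $P=\infty$.

In both cases, the data laws for ground truths $f$ and $g$ have divergence at most $k\|f-g\|^2_{\mu\otimes\nu}/3$.

Write $R$ for the minimax risk, and put $K=\lceil\log_2(4\sqrt k)\rceil$. Call a finite family $\mathcal F\subset\mathcal H$ *$(\pi,E)$-rich* if $\log|\mathcal F|\ge E$ and its pairwise squared distances under $\pi$ are at least $E/(20k)$.

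**Lemma C.1.** *Suppose that every mixture of $\pi$ and $\pi_0$ is a product measure allowed in the experiment. Let $\mathcal F$ be $(\pi,E)$-rich with $E\ge20K$, and put $E'=E/(2K)$. Then either $R\ge E'/(160k)$, or there is a $(\pi_0,E')$-rich family.*

*Proof.* Let $M(t)$ be the largest size of a subset of $\mathcal F$ with pairwise $\pi$-distances at least $t$. Let $t_0^2=E/(20k)$, which is at least $1/k$. Then $M(t_0)\ge e^E$. Also $M(2^Kt_0)=1$, since all distances are at most $2$. Hence $M(t)/M(2t)\ge e^{E/K}$ for some $t\ge t_0$.

A maximal $2t$-separated set covers $\mathcal F$ by at most $M(2t)$ balls of radius $2t$. So there is $\mathcal F_1\subset\mathcal F$ with $\log|\mathcal F_1|\ge2E'$ and all pairwise $\pi$-distances in $[t,4t]$.

Put $\eta^2=E'/(20k)\le t^2$. Take a maximal subset of $\mathcal F_1$ with pairwise $\pi_0$-distances at least $\eta$. If it has at least $e^{E'}$ members, it is $(\pi_0,E')$-rich.

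Otherwise, some $\pi_0$-ball of radius $\eta$ contains at least $e^{E'}$ members of $\mathcal F_1$. Under the measure
$$\frac{\eta^2}{t^2}\,\pi+\Big(1-\frac{\eta^2}{t^2}\Big)\pi_0,$$
their pairwise squared distances lie in $[\eta^2,20\eta^2]$. Their divergences are therefore at most $E'/3$. Since $E'\ge10$, (T3) gives $R\ge\eta^2/8=E'/(160k)$. ∎

Suppose that $D\ge320K^3$. By (T2) there is a $(\mu\otimes\nu,D/8)$-rich family, where $\mu\otimes\nu$ is uniform on a rectangle attaining $D$. Fix a point $(u_0,y_0)$ of this rectangle.

Apply Lemma C.1 with $\pi=\mu\otimes\nu$ and $\pi_0=\delta_{u_0}\otimes\nu$. If it returns a rich family, apply it again with $\pi=\delta_{u_0}\otimes\nu$ and $\pi_0=\delta_{u_0}\otimes\delta_{y_0}$. Each application changes only one factor, so all mixtures are product measures. In the shared-noise experiment the second factor remains a point mass.

The second application cannot return a rich family. Such a family would have at least $e^{E''}$ members, where $E''=D/(32K^2)\ge10K$. Their values at $(u_0,y_0)$ would be $(2k)^{-1/2}$-separated in $[-1,1]$, and there are at most $1+2\sqrt{2k}\le2^K$ such values.

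Hence $R\ge D/(5120K^2k)$. Including the case $D<320K^3$, we always have
$$\frac Dk\le5120K^2R+\frac{320K^3}{k}.$$
Adding this inequality for the two experiments gives $\Psi(N,P)\le CL^3(R(N,P)+1/N)$. The shared-noise experiment alone gives the bound for $P=\infty$. ∎

## Appendix D. Proof of Theorem 4.2

The converse assertion is (T2). For the covering bound, write $D=\Delta(n)+1$. We first treat a single margin.

**Lemma D.1.** *Let $2/\sqrt n\le\gamma\le1$. For every $\mu\otimes\nu$, there is a partition of $\mathcal H$ into at most $\exp(CL^4D)$ cells such that any $f,g$ in one cell satisfy*
$$(\mu\otimes\nu)\{|f-g|>T\gamma\}\le\frac{CL^5D}{\gamma^2n}.$$
*Here $T=CL\ge2$ does not depend on $\gamma$.*

*Proof.* Let $m=2^K$ be the largest power of two not exceeding $\gamma^2n$. Then $2\le K\le\log_2n$. Put $\rho=8\gamma$.

A rectangle with at most $m$ entries has no $\gamma$-shattered subset of more than $\Delta(n)$ points. By (T1), $\mathcal H$ has a $\rho$-partition on it with at most $2^H$ cells, where $H=CL^2D\ge1$.

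Define
$$t_k=(6+12k)\rho\quad(0\le k\le K),\qquad E=C_1L^2H,\qquad\delta=C_2L^3H/m.$$
The absolute constant $C_1$ is chosen large first, and then $C_2$. Call a family *separated* if any two distinct members satisfy
$$(\mu\otimes\nu)\{|f-g|>t_K\}\ge\delta .$$

It suffices to show that no separated family has $\lceil e^E\rceil$ members. Given this, take a maximal separated family and assign each operator to a member from which it is not separated. Two operators with the same assignment differ by more than $2t_K$ on a set of measure at most $2\delta$. Since $2t_K\le CL\gamma$ and $m>\gamma^2n/2$, this is the required partition.

Suppose, then, that $\mathcal F$ is separated and $|\mathcal F|=\lceil e^E\rceil$. Let $F$ be uniform on $\mathcal F$.

**Step 1: An online description of $F$.** Given a list of points of $\mathcal U\times\mathcal Y$, start with $V=\mathcal F$ and process the points in order. At a point $x$, let $p$ be the lower median of the values $g(x)$, $g\in V$.

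- If $|F(x)-p|\le3\rho$, set $q(x)=p$, write a blank symbol, and leave $V$ unchanged.
- Otherwise a *mistake* occurs. Let $q(x)$ be a nearest multiple of $\rho$ to $F(x)$, with a fixed rule for ties, and write this value. Delete from $V$ every $g$ with $|g(x)-q(x)|>3\rho/2$.

The written symbols form the *transcript*. The points and the transcript determine the successive sets $V$ and all values $q(x)$. We always have $|q(x)-F(x)|\le3\rho$.

After a mistake, every survivor is within $2\rho$ of $F(x)$ and so lies strictly on one side of the median. Thus each mistake at least halves $V$. An operator within $\rho$ of $F$ at all processed points is never deleted.

Suppose that the list lies in a rectangle with at most $m$ entries. The number of mistakes is then at most $\log_2(|\mathcal F|/|\mathcal F\cap Q|)$, where $Q$ is the cell of $F$ in the $\rho$-partition. The average of this quantity over $F$ is the entropy, in bits, of the random cell $Q$. Hence
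$$\mathbb E[\text{number of mistakes}]\le H.\tag{2}$$

There are at most $n$ nonblank symbols. A symbol that is nonblank with probability $r$ therefore has entropy at most $r\log(en/r)\le CL(r+1/n)$. By subadditivity, any string of $b$ symbols satisfies
$$\mathsf H(\text{string})\le CL\big(\mathbb E[\text{number of nonblank symbols}]+b/n\big).\tag{3}$$

**Step 2: Rectangles of every shape.** Draw the following independently of one another and of $F$:

- rows $u_1,\dots,u_m\sim\mu$ and columns $y_1,\dots,y_m\sim\nu$;
- for $0\le k\le K$, an index $i_k$ uniform on $\{1,\dots,m/2^k\}$;
- for $1\le k\le K$, uniform signs $\sigma^k\in\{-1,1\}^{2^{k-1}}$.

Let $\Omega$ denote all these variables. Let $\mathbf y^k$ be the list $(y_1,\dots,y_{2^k})$ with positions $j$ and $j+2^{k-1}$ exchanged whenever $\sigma^k_j=-1$. Put $\mathbf y^0=(y_1)$.

For each $k$, run Step 1 afresh on the rows $u_1,\dots,u_{i_k-1}$, one row at a time, visiting the columns in the order $\mathbf y^k$. Let $Z_k$ be the transcript, padded with blanks to length $m$. Put $Z=(Z_0,\dots,Z_K)$. By (2) and (3),
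$$\mathsf I(F;\Omega,Z)\le\mathsf H(Z)\le CL^2H.$$

Let $F'$ be a conditionally independent copy of $F$ given $(\Omega,Z)$. Then $(\Omega,F')$ has the same law as $(\Omega,F)$, and $F'$ produces the same transcripts as $F$. Since $F'$ is a randomized guess of $F$, for $C_1$ large (T3) gives
$$\Pr(F'\ne F)\ge3/4.\tag{4}$$

**Step 3: A fresh row.** Draw $u\sim\mu$ independently of everything so far. Continue run $k$ through the row $u$, once for $F$ and once for $F'$. The two continuations start from the same set $V$. They produce vectors $q_k,q'_k\in\mathbb R^{2^k}$ that approximate $F(u,\cdot)$ and $F'(u,\cdot)$ on $\mathbf y^k$ within $3\rho$.

The list $(u_1,\dots,u_{i_k-1},u)$ has the same law as $(u_1,\dots,u_{i_k})$. Moreover, $i_k$ is a uniformly chosen row index of a rectangle with $m/2^k$ rows and $2^k$ columns. By (2), each continuation makes at most $2^kH/m$ mistakes in expectation.

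Set $W_k=(u,u_1,\dots,u_m,i_k,\mathbf y^k,Z_k)$. The pair $(q_k,q_k')$ is determined by $W_k$ and the transcripts of the two continuations. So (3) gives
$$\mathsf H(q_k,q_k'\mid W_k)\le CL\,2^kH/m.\tag{5}$$

The signs $\sigma^k$ are independent of $W_k$. Indeed, $\mathbf y^k$ is an independent sample from $\nu$ whatever the value of $\sigma^k$. The transcript $Z_k$ is a function of $F$, the rows, $i_k$ and $\mathbf y^k$.

**Step 4: Doubling the number of columns.** Define
$$p_k=\mathbb E\,\frac1{2^k}\sum_{j\le2^k}\mathbf 1\big\{|F(u,y_j)-F'(u,y_j)|>t_k\big\}.$$
For $k=0$ the two continuations use the same median. If neither makes a mistake, the two values differ by at most $6\rho=t_0$. Thus $p_0\le2H/m$.

Let $k\ge1$ and $b=2^k$. For each position $j$ of $\mathbf y^k$, put
$$X_j=\mathbf 1\big\{|q_k(j)-q'_k(j)|>t_{k-1}+6\rho\big\}.$$
At the corresponding point of row $u$,
$$\mathbf 1\{|F-F'|>t_k\}\le X_j\le\mathbf 1\{|F-F'|>t_{k-1}\}.\tag{6}$$

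Let $S=\sum_jX_j$, and let $S_{\rm old}$ be the sum over the positions that hold $y_1,\dots,y_{b/2}$. Then
$$S-2S_{\rm old}=\sum_{j\le b/2}\sigma^k_j\,(X_{j+b/2}-X_j).$$
For any fixed binary vector $x$ and any $\lambda>0$, the bound $\cosh t\le e^{t^2/2}$ gives
$$\mathbb E\exp\Big(\lambda\sum_{j\le b/2}\sigma^k_j(x_{j+b/2}-x_j)-\frac{\lambda^2}2\sum_{j\le b}x_j\Big)\le1.$$

The vector $X$ may depend on $\sigma^k$ through $F'$. However, $\sigma^k$ is independent of $W_k$, so (5) yields
$$\mathsf I(X;\sigma^k)\le\mathsf I(X,W_k;\sigma^k)=\mathsf I(X;\sigma^k\mid W_k)\le\mathsf H(X\mid W_k)\le CLbH/m.$$
By (T4),
$$(1-\lambda/2)\,\mathbb ES\le2\,\mathbb ES_{\rm old}+\frac{CLbH}{\lambda m}.$$

By (6), $\mathbb ES\ge bp_k$ and $2\,\mathbb ES_{\rm old}\le bp_{k-1}$. Taking $\lambda=1/K$, we obtain
$$p_k\le\Big(1-\frac1{2K}\Big)^{-1}\Big(p_{k-1}+\frac{CKLH}m\Big).$$
Since $(1-1/(2K))^{-K}\le2$, iteration gives
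$$p_K\le CL^3H/m.\tag{7}$$
This constant does not depend on $C_1$ or $C_2$.

**Step 5: The contradiction.** Fix distinct $f,g\in\mathcal F$. The variables
$$\mu\{u:|f(u,y_j)-g(u,y_j)|>t_K\},\qquad j\le m,$$
are independent, lie in $[0,1]$, and have mean at least $\delta$. By the Chernoff bound, their average is below $\delta/2$ with probability at most $e^{-m\delta/8}$.

For $C_2$ large, $|\mathcal F|^2e^{-m\delta/8}\le1/4$. So with probability at least $3/4$ the average is at least $\delta/2$ for all distinct pairs at once. By (4), with probability at least $1/2$ this event occurs and $F\ne F'$.

The row $u$ is independent of $(F,F',\Omega)$. Therefore
$$p_K\ge\frac\delta4=\frac{C_2L^3H}{4m},$$
which contradicts (7) when $C_2$ is large. ∎

To finish the proof of the theorem, apply Lemma D.1 with $\gamma_j=2^{-j}$ for $0\le j\le J$, where $2/\sqrt n\le\gamma_J<4/\sqrt n$. The common refinement of these partitions has at most $\exp(CL^5D)$ cells.

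Let $h$ be the difference of two operators in one cell. Since $|h|\le2\le T\gamma_0$,
$$h^2\le T^2\gamma_J^2+\sum_{j=1}^J4T^2\gamma_j^2\,\mathbf 1\{|h|>T\gamma_j\}.$$
Integrating gives
$$\|h\|^2_{\mu\otimes\nu}\le\frac{CL^2}n+J\cdot\frac{CL^7D}n\le\frac{CL^8D}n.$$
One operator from each cell forms the required net. ∎

## Appendix E. Proof of Proposition 4.1

We run the algorithm on the countable subclass of Section 2. By dominated convergence, this does not change the infimum in the statement. The subclass inherits the partitions. It also has $\varepsilon$-nets of size at most $e^E$ with centers in the subclass. All choices are made by taking the first admissible object in a fixed enumeration, so they are measurable.

**Lemma E.1.** *Let $\mathcal C$ be a countable class of functions with values in $[-1,1]$. Suppose that it has an $\varepsilon$-partition with at most $e^{E}$ cells on any set of at most $2m$ points. If $\hat\pi$ is the empirical measure of $m$ independent draws from $\pi$, then*
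$$\mathbb E\sup_{f,g\in\mathcal C}\big(\|f-g\|_\pi^2-12\|f-g\|^2_{\hat\pi}\big)\le56\varepsilon^2+32E/m.$$

*Proof.* By Jensen's inequality we may replace $\pi$ by the empirical measure $\hat\pi'$ of an independent sample of size $m$. Condition on the two samples, and exchange their $j$-th points according to independent uniform signs $\sigma_j$. This does not change their joint law.

On the $2m$ points, each $h=f-g$ is within $2\varepsilon$ of one of at most $e^{2E}$ differences $w$ of cell representatives. From $h^2\le2w^2+8\varepsilon^2$ and $w^2\le2h^2+8\varepsilon^2$,
$$\|h\|^2_{\hat\pi'}-12\|h\|^2_{\hat\pi}\le2\big(\|w\|^2_{\hat\pi'}-3\|w\|^2_{\hat\pi}\big)+56\varepsilon^2.$$

Let $a_j,b_j\in[0,4]$ be the values of $w^2$ on the $j$-th pair. Then
$$m\big(\|w\|^2_{\hat\pi'}-3\|w\|^2_{\hat\pi}\big)=\sum_j\big(2\sigma_j(a_j-b_j)-(a_j+b_j)\big)=:\xi_w .$$
Since $(a_j-b_j)^2\le4(a_j+b_j)$, we have $\mathbb Ee^{\xi_w/8}\le1$. By (T4), $\mathbb E\max_w\xi_w\le16E$. ∎

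**Lemma E.2.** *For each $a$ in a finite set $\mathcal A$, let $\xi_{a,1},\dots,\xi_{a,m}$ be independent, with $|\xi_{a,j}|\le12$ and $\frac1m\sum_j\mathbb E\xi_{a,j}^2\le36v_a$. Then*
$$\mathbb E\max_a\Big(\Big|\frac1m\sum_j(\xi_{a,j}-\mathbb E\xi_{a,j})\Big|-\frac{v_a}8\Big)\le\frac{288\log(2|\mathcal A|)}m.$$

*Proof.* Let $\lambda=1/288$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\exp\Big(\pm\lambda\sum_j(\xi_{a,j}-\mathbb E\xi_{a,j})\Big)\le e^{36\lambda^2mv_a}=e^{\lambda mv_a/8}.$$
Now apply (T4). ∎

Put $r=\varepsilon^2+E_{\rm in}/N+E/(NP)$.

**Approximation.** Apply Lemma E.1 to each column and integrate over $\nu$. This replaces $\mu$ by $\hat\mu$. Next condition on $\hat\mu$, which is independent of $\hat\nu$, and apply the lemma to each sampled row. We obtain
$$\mathbb E\sup_{f,g\in\mathcal H}\big(\|f-g\|^2_{\mu\otimes\nu}-144\|f-g\|^2_{\hat\mu\otimes\hat\nu}\big)\le Cr.\tag{8}$$

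For each $y$, the functions $f(\cdot,y)$ and $\tilde f(\cdot,y)$ belong to the same column class and are $\varepsilon$-close under $\hat\mu$. The columnwise bound therefore also gives $\mathbb E\max_{f\in\mathcal N}\|f-\tilde f\|^2_{\mu\otimes\nu}\le Cr$.

Write $Q(f)=\|\tilde f-\mathcal G\|^2_{\mu\otimes\nu}$. By the triangle inequality,
$$\mathbb E\min_{f\in\mathcal N}Q(f)\le3\inf_{f\in\mathcal H}\|f-\mathcal G\|^2_{\mu\otimes\nu}+Cr.\tag{9}$$

**Selection.** Condition on the first batch. For $f\in\mathcal N$ put $h=\tilde f-\mathcal G$ and
$$\ell_f(u,y,z)=(\tilde f(u,y)-z)^2-(\mathcal G(u,y)-z)^2 .$$
This is affine in $z$, and $|\ell_f|\le6|h|\le12$.

Let $\hat\ell(f)$ be the average of $\ell_f$ over the measurements of the second batch. Algorithm 1 minimizes this quantity. Let $\bar\ell_y(f)$ and $\bar Q_y(f)$ be the averages of $\ell_f(u^i,y,s^i(y))$ and $h(u^i,y)^2$ over the examples of that batch. For $\nu$-almost every $y$, both have mean $Q_y(f)=\|h(\cdot,y)\|^2_\mu$. Dropping the subscript $y$ denotes integration against $\nu$.

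Given the pairs $(u^i,s^i)$, the measurements are independent and $\hat\ell(f)$ has mean $\bar\ell(f)$. Lemma E.2 gives
$$\mathbb E\max_f\big(|\hat\ell(f)-\bar\ell(f)|-\bar Q(f)/8\big)\le\frac{CE}{NP}.\tag{10}$$

For fixed $y$, the function $\tilde f(\cdot,y)$ has at most $e^{E_{\rm in}}$ possibilities. Lemma E.2 therefore also gives
$$\mathbb E\max_f\big(|\bar\ell_y(f)-Q_y(f)|-Q_y(f)/8\big)\le\frac{CE_{\rm in}}N,\tag{11}$$
and the same bound with $\bar Q_y$ in place of $\bar\ell_y$.

Integrate these two bounds over $y$, using that a maximum of integrals is at most the integral of the maxima. Combining them with (10), we find a random variable $\zeta$ with $\mathbb E\zeta\le Cr$ such that
$$|\hat\ell(f)-Q(f)|\le Q(f)/2+\zeta\qquad\text{for all }f\in\mathcal N.$$
The minimizer of $\hat\ell$ thus has $Q\le3\min_{\mathcal N}Q+4\zeta$. With (9), this proves the first assertion.

**Full outputs.** For each $y$, return the element of $\mathcal C_y$ with the least squared error against the values $s^i(y)$ of the second batch. Inequality (11) holds equally with the maximum taken over $\mathcal C_y$. So the expected error on column $y$ is at most three times the best error in $\mathcal C_y$, plus $CE_{\rm in}/N$.

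By Lemma E.1, for any $f\in\mathcal H$ that best error is in expectation at most $2\|f(\cdot,y)-\mathcal G(\cdot,y)\|_\mu^2+C(\varepsilon^2+E_{\rm in}/N)$. Integrate over $y$ and take the infimum over $f$. ∎

## Appendix F. Proof of Proposition 4.2

Suppose that $d\ge33NP$. Then some row or column contains a $\gamma$-shattered set of $33NP$ points. The uniform measure on this set is a product measure. Under it, (T2) gives $e^{33NP/8}$ operators at distance at least $\gamma$.

In the independent-noise experiment of Appendix C.2, all divergences are at most $4NP/3$. Since $4NP/3+\log2\le33NP/16$, (T3) gives $R(N,P)\ge\gamma^2/8$.

Now suppose that $d$ is finite. Choose an integer
$$m\le C(d+1)\gamma^{-2}\log^2\big(2(d+1)/\gamma\big)\quad\text{with}\quad(d+1)\log^2(4m/\gamma)\le\gamma^2m.$$
Fix a product measure, and repeat the derivation of (8) with $m$ sampled rows and $m$ sampled columns, using (T1). It follows that some $m\times m$ grid satisfies
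$$\|f-g\|^2_{\mu\otimes\nu}\le144\|f-g\|^2_{\rm grid}+C\gamma^2\qquad\text{for all }f,g\in\mathcal H.$$

Group the operators by their values on this grid, rounded to multiples of $\gamma$. This gives a $C\gamma$-net whose logarithmic size is at most
$$m^2\log(4/\gamma)\le C(d+1)^3\gamma^{-5}.$$

If $N\ge C(d+1)^3\gamma^{-7}$, this is at most $\gamma^2N$. In the same range, $(d+1)\log^2(2k/\gamma)\le C\gamma^2k$ for $k=N$ and $k=NP$. Proposition 4.1 with $\varepsilon=C\gamma$, together with (T1), gives $R(N,P)\le C\gamma^2$. The stated equivalences follow from the two bounds. ∎

## Appendix G. Proof of Proposition 5.1

Let $\mathcal U=\mathcal Y=[0,1]$, where inputs are identified with constant functions. For an interval $I\subset[0,1]$, let $T_I$ be the symmetric tent function of height one supported on $I$. Let $\mathcal H$ consist of the finite sums
$$f(u,y)=a\Big(1+\sum_j\sigma_jT_{I_j}(u)T_{J_j}(y)\Big),\qquad0\le a\le\tfrac12,\quad\sigma_j\in\{-1,1\},$$
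where the $I_j$ are pairwise disjoint and the $J_j$ are pairwise disjoint. Rational parameters give the required countable subclass.

Every slice has total variation at most one. If $D$ points of a slice are $\gamma$-shattered, the difference of the two functions realizing the alternating patterns has variation at least $4\gamma(D-1)$. So both slice dimensions are finite, and $R(N,1)\to0$ by Proposition 4.2.

Take $\mu$ and $\nu$ to be Lebesgue measure, $\mathcal G=0$, $s=0$, and independent uniform labels in $\{-1,1\}$. Let $\hat\ell(f)$ be the empirical loss of $f$ minus that of the zero operator. It equals the sample average of $f^2-2zf$. For fixed $P$, the average label $\bar z$ satisfies $|\bar z|\le1/(2P)$ with probability tending to one. We work on this event.

Almost surely the inputs are distinct and so are the queries. For each $i$, center a product of tents at $(u^i,y^i_1)$ with sign $z^i_1$. Make the tents narrow enough to be disjoint and to vanish at all other labeled pairs. With $a=1/(8P)$, the resulting operator satisfies
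$$\hat\ell(f)\le4a^2-2a(\bar z+1/P)\le4a^2-a/P=-\frac1{16P^2}.$$

Every operator within $1/(32P^2)$ of the infimum therefore has $\hat\ell(f)\le-1/(32P^2)$. Any member of $\mathcal H$ with amplitude $a$ has $|f|\le2a$, and hence $\hat\ell(f)\ge-4a$. So the amplitude of a near-minimizer is at least $1/(128P^2)$.

Finally, the sum of tents has squared norm $\sum_j|I_j||J_j|/9\le1/9$. Therefore
$$\|f-\mathcal G\|_{\mu\otimes\nu}\ge\frac{2a}3\ge\frac1{192P^2}.\qquad∎$$
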